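# Sharp rates and step-size limits for GT-SAGA in decentralized general convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**— GT-SAGA minimizes a smooth convex finite sum over $n$ nodes, each holding $m$ samples, at the rate $O(1/K)$. This paper determines how far the constant in that rate can be lowered with a constant step-size, when the local gradients at the optimum are suitably bounded. For networks with spectral gap $\delta$, we reduce the known constant $\max\{m^{2/3}/n^{1/3},\,m^{1/2}/\delta^{3/4},\,1/\delta^2\}$ to $\sqrt{m/n}+m^{1/3}/\delta+1/\delta^2$. For even $n$ and $\delta\le1/2$, no horizon-independent step-size does better on the worst network, even if every component is convex. We then treat each network separately, requiring convexity only of the local averages. When $m$ is large relative to the network, the largest safe step-size has order $\min\{\sqrt{n/m},(m\kappa)^{-1/3}\}/L$, where $\kappa$ is the noise gain of the network. A constant factor above this limit, GT-SAGA diverges exponentially on a two-dimensional strongly convex problem with nonconvex components. In this regime, the rate is topology-independent exactly when $m\gtrsim n^3\kappa^2$.

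## I. Introduction

When training data are spread over a network, a first-order method has to control two errors: the nodes disagree, and each node samples only part of its data. GT-SAGA handles the first by gradient tracking and the second by a table of past gradients. Xin, Das, Kar, and Khan [1] proved that its optimality gap on general convex problems is $O(1/K)$, with a leading constant proportional to

$$\max\Big\{\frac{m^{2/3}}{n^{1/3}},\ \frac{m^{1/2}}{\delta^{3/4}},\ \frac1{\delta^2}\Big\}.\tag{1}$$

Their proof couples a convex descent inequality with variance bounds from nonconvex optimization.

The middle term of (1) is the intriguing one. It suggests that a large table and a slow network together are worse than either alone. This could be an artifact of the nonconvex bounds, since sampling noise that only makes the nodes disagree cancels in their average.

In this paper, we show that the interaction is real and find its size. Where the curvature of a convex function changes, zero-mean disagreement exerts a net force on the average iterate. The resulting motion makes the table stale, and a stale table creates more disagreement. Our contributions are as follows.

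(i) We replace (1) by $\sqrt{m/n}+m^{1/3}/\delta+1/\delta^2$, and give a finer bound for each weight matrix.

(ii) For every weight matrix with a positive spectral gap and $m$ large enough, we show that our step-size is within an absolute constant of exponential divergence. The example has strongly convex local costs and nonconvex components. It yields the exact rate at every horizon $K\ge m\log m$.

(iii) For convex components, even $n$, and $\delta\le1/2$, we show that all three terms in (i) are necessary in any bound that, like (1), holds for all networks and horizons with a horizon-independent step-size.

**Related Work:** GT-SAGA was analyzed for strongly convex and nonconvex problems in [2], [3]. To our knowledge, (1) is its best previous guarantee under general convexity. It builds on SAGA [4], with the independent refresh index of [5]. On one machine, Allen-Zhu [6] showed that SVRG admits steps of order $1/(L\sqrt m)$ on convex sums of nonconvex functions. That result is the precedent for our first term and for using convexity to control staleness.

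Gradient tracking with bounded noise is studied in [7], [8]. Bounds involving the full spectrum of the network appear in [9] for decentralized SGD and in [10] for gradient tracking. The filter representation and the two network gains used below are adapted from [10]. That paper also uses an eigenvalue near $-1$ to prove that the noise amplification $\delta^{-3}$ is sharp for strongly convex problems. Our two $m$-dependent terms have the form of the noise terms in [9] at horizon $m$. In those works, the noise level at the optimum is a given parameter. Here the noise is generated by the motion of the iterates, and the issue is whether it sustains itself.

The bias of noisy iterates at a change of curvature was used in lower bounds for local SGD [11], [12]. Theorem 3 adapts that idea, and Theorem 2 turns it into an unstable feedback loop. Our lower bounds concern GT-SAGA and do not restrict other algorithms, such as the accelerated methods of [13].

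**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $J=\mathbf 1\mathbf 1^\top/n$, and $a_+=\max\{a,0\}$. Dropping the node index stacks the local variables, and $n\times n$ matrices act on stacks blockwise. A bar denotes the average over nodes, and $\tilde x=x-Jx$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The $\sigma$-algebra $\mathcal F^k$ is generated by all indices drawn before iteration $k$.

Section II states the problem and Section III the results. Section IV proves the upper bound, Section V proves the lower bounds, and Section VI concludes.

## II. Problem Formulation

The nodes seek to solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\frac1m\sum_{j=1}^mf_{i,j}(x).$$

Node $i$ knows only its own components $f_{i,j}$. It receives messages from node $r$ when the entry $W_{ir}$ of a weight matrix $W$ is positive.

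## III. GT-SAGA Algorithm and Main Results

We study the algorithm in the form given in [1].

**Algorithm 1 (GT-SAGA at node $i$).** Initialize $x_i^0=z_{i,j}^0=\bar x^0$ and $y_i^0=g_i^{-1}=0$. For $k\ge0$, draw $\tau=\tau_i^k$ and $s_i^k$ independently and uniformly from $\{1,\dots,m\}$, and set

$$\begin{aligned}
g_i^k&=\nabla f_{i,\tau}(x_i^k)-\nabla f_{i,\tau}(z_{i,\tau}^k)+\tfrac1m\textstyle\sum_j\nabla f_{i,j}(z_{i,j}^k),\\
y_i^{k+1}&=\textstyle\sum_rW_{ir}(y_r^k+g_r^k-g_r^{k-1}),\\
x_i^{k+1}&=\textstyle\sum_rW_{ir}(x_r^k-\alpha y_r^{k+1}).
\end{aligned}$$

Set $z_{i,j}^{k+1}=x_i^k$ for $j=s_i^k$, and keep the other table entries.

**Assumption 1.** *Every $f_{i,j}$ is $L$-smooth, every $f_i$ is convex, and $F$ has a minimizer $x^*$.*

**Assumption 2.** *The matrix $W$ is doubly stochastic and $\lambda:=\|W-J\|<1$. We put $\delta:=1-\lambda$.*

The formulation in [1] has convex components, while its proof uses convexity only of the $f_i$. We give lower bounds for both settings.

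The network enters through the following quantities:

$$G_t:=(t+1)W^{t+2}-tW^{t+1}-J,\qquad \rho:=\frac1\delta+\sum_{t\ge0}\|G_t\|,\qquad \kappa:=\frac1n\sum_{t\ge0}\|G_t\|_F^2,$$

$$\Gamma_0:=\sqrt{m/n}+(m\kappa)^{1/3},\qquad \Gamma:=\Gamma_0+\rho.$$

We call $\kappa$ the noise gain. Lemma 1 shows that $\rho\le3/\delta^2$ and $\kappa\lesssim1/\delta^3$. Let $F^*=F(x^*)$, suppose $\|\bar x^0-x^*\|\le R$, and define

$$\zeta^2:=\frac1n\sum_i\|\nabla f_i(x^*)\|^2,\qquad \mathrm{Err}_K:=\mathbb E\Big[F\Big(\frac1K\sum_{k<K}\bar x^k\Big)-F^*\Big].$$

Given $m$ and $W$, let $\mathcal E_K(\alpha)$ be the supremum of $K\,\mathrm{Err}_K/(LR^2)$ over all problems that satisfy Assumption 1 and $\zeta\le LR$. Let $\mathcal E_K^{\rm cvx}(\alpha)\le\mathcal E_K(\alpha)$ be the supremum over those whose components are all convex. Assumption 2 is in force throughout.

**Theorem 1 (Upper bound).** *There is an absolute $c>0$ such that, under Assumption 1, if $0<\alpha\le c/(L\Gamma)$, then for all $K\ge1$,*

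$$K\,\mathrm{Err}_K\le\sum_{k<K}\mathbb E[F(\bar x^k)-F^*]\lesssim\frac{R^2}\alpha+\frac{L\alpha^2\zeta^2}{\delta^3}.$$

*In particular, $\mathcal E_K(\alpha)\lesssim\Gamma$ for $\alpha=c/(L\Gamma)$.*

**Theorem 2 (Divergence).** *There is an absolute $C$ with the following property. If $\Gamma_0\ge C\rho$ and $\alpha\ge C/(L\Gamma_0)$, then some problem on $\mathbb R^2$ satisfies Assumption 1 and*

$$\mathrm{Err}_K\ge\frac{R^2}{\alpha m}\,e^{K/m}\qquad\text{for all }K\ge m.$$

*Its local costs $f_i$ are strongly convex, piecewise quadratic, and have a common minimizer.*

For any fixed $W$, the condition $\Gamma_0\ge C\rho$ holds once $m$ is large.

Call $W$ *transitive* if the permutations of the nodes that preserve $W$ can take any node to any other. Rings, tori, and hypercubes with uniform weights are examples.

**Theorem 3 (Convex components).** *If $W$ is transitive and $0<\alpha\le12/(L\rho)$, then $\sup_K\mathcal E_K^{\rm cvx}(\alpha)\gtrsim\Gamma$. Problems in at most two dimensions, with identical data at all nodes, suffice.*

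**Corollary 1 (Exact rates).**

*(a) For every $W$ with $\Gamma_0\ge C\rho$ and every $K\ge m\log m$,*

$$\inf_{\alpha>0}\mathcal E_K(\alpha)\asymp\sqrt{m/n}+(m\kappa)^{1/3}.$$

*(b) For all $m$, even $n$, and $\lambda\in[1/2,1)$,*

$$\sup_{W:\,\|W-J\|=\lambda}\ \inf_{\alpha>0}\ \sup_K\ \mathcal E_K^{\rm cvx}(\alpha)\asymp\sqrt{\frac mn}+\frac{m^{1/3}}\delta+\frac1{\delta^2}.$$

*The same holds with $\mathcal E_K$ in place of $\mathcal E_K^{\rm cvx}$.*

These results have several consequences.

- The new constant is never of larger order than (1), because $m^{1/3}/\delta\le(m^{1/2}\delta^{-3/4})^{2/3}(\delta^{-2})^{1/3}$. On a fixed network, the exponent of $m$ falls from $2/3$ to $1/2$, and it can fall no further.
- Exact averaging, $W=J$, has $\Gamma=1+\sqrt{m/n}$. In the regime of part (a), a network attains the order $\sqrt{m/n}$ if and only if $m\gtrsim n^3\kappa^2$. In the worst case of part (b), the condition is $m\gtrsim n^3/\delta^6$.
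- An expander with lazy symmetric weights has $\rho\asymp\kappa\asymp1$, so its constant is $\sqrt{m/n}+m^{1/3}$ for large $m$. Adding nodes therefore stops helping at $n\asymp m^{1/3}$. The network-free term dominates (1) already for $m\gtrsim n^2$, but the rate of exact averaging is reached only for $m\gtrsim n^3$.

## IV. Convergence Analysis

Write $\nu_i^k=g_i^k-\nabla f_i(x_i^k)$. We call a stacked process a *noise* if its value at time $k$ is $\mathcal F^{k+1}$-measurable and has independent, centered blocks given $\mathcal F^k$. Thus $\nu$ is a noise.

A *weight* is a nonnegative, nonincreasing, finitely supported sequence $(w_k)$. For a scalar or single-node process $X_i$ and a stacked process $X$, put

$$\|X_i\|_w^2=\sum_kw_k\,\mathbb E\|X_i^k\|^2,\qquad \|X\|_w^2=\frac1n\sum_i\|X_i\|_w^2.$$

All such norms below are finite, since each iterate takes finitely many values. For a matrix sequence $H$, let $(H*X)^k=\sum_{t<k}H_tX^{k-1-t}$.

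### A. Gradient Tracking as a Filter

**Lemma 1.** *We have $\bar x^{k+1}=\bar x^k-\alpha\bar g^k$ and $\tilde x=-\alpha\,G*g$. Moreover, $\kappa\le\rho^2$, $\rho\le3/\delta^2$, and $\kappa\lesssim1/\delta^3$. If $W$ is symmetric with nontrivial eigenvalues $\omega_2,\dots,\omega_n$, then*

$$\kappa=\frac1n\sum_{l\ge2}\frac{2\omega_l^4}{(1-\omega_l)(1+\omega_l)^3}.$$

*Proof:* Unrolling both updates gives

$$x^{k+1}=x^0-\alpha\sum_{t\le k}(t+1)W^{t+2}(g^{k-t}-g^{k-t-1}).$$

Summation by parts yields $x=x^0-\alpha(J+G)*g$. With $V=W-J$,

$$G_t=(t+1)V^{t+2}-tV^{t+1},\qquad JG_t=G_tJ=0.\tag{2}$$

The two identities follow. The three bounds follow from $\|G_t\|_F^2\le n\|G_t\|^2$ and $\|V\|=\lambda$.

In the symmetric case, the eigenvalue $\omega$ of $V$ gives the eigenvalue $\omega^2(c_t-c_{t-1})$ of $G_t$, where $c_t=(t+1)\omega^t$ and $c_{-1}=0$. Now use $\sum c_t^2=(1+\omega^2)/(1-\omega^2)^3$ and $\sum c_tc_{t+1}=2\omega/(1-\omega^2)^3$. □

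**Lemma 2.** *For every weight, $\|H*X\|_w\le(\sum_t\|H_t\|)\|X\|_w$. If $X$ is a noise and $\|X_i\|_w\le a+\|Y_i\|_w$ for all $i$, where $a\ge0$, then*

$$\|H*X\|_w\le\Big(\frac1n\sum_t\|H_t\|_F^2\Big)^{1/2}a+\Big(\sum_t\|H_t\|^2\Big)^{1/2}\|Y\|_w.$$

*Proof:* Delaying a process does not increase its norm, which gives the first claim. For a noise, orthogonality across times and nodes gives $\|H*X\|_w^2\le\frac1n\sum_i\sum_t\|H_te_i\|^2\|X_i\|_w^2$. Apply Minkowski's inequality in $i$. □

### B. Descent Inequality and Staleness of the Table

For the rest of this section, rescale so that $L=1$, assume $\alpha\le1/4$, and take $w_k=\mathbb 1\{k<K\}$. Let $\mathcal S$ be the $\sigma$-algebra generated by all refresh indices $s_i^k$, past and future. Define

$$\Delta_k=F(\bar x^k)-F^*,\qquad b_k=\frac{2\alpha}n\|\tilde x^k\|^2+\frac{\alpha^2}{n^2}\mathbb E[\|\nu^k\|^2\mid\mathcal F^k].$$

The next lemma is [1, Lemma 1] with a general comparison point.

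**Lemma 3.** *For every $\mathcal F^k$-measurable point $p$,*

$$\mathbb E[\|\bar x^{k+1}-p\|^2\mid\mathcal F^k,\mathcal S]\le\|\bar x^k-p\|^2+2\alpha(F(p)-F^*)-\alpha\Delta_k+b_k.$$

*Proof:* The additional conditioning on $\mathcal S$ does not change the law of $\nu^k$. Convexity and smoothness give

$$\frac1n\sum_i\langle\nabla f_i(x_i^k),\bar x^k-p\rangle\ge F(\bar x^k)-F(p)-\frac1{2n}\|\tilde x^k\|^2.$$

They also give $\frac1n\sum_i\|\nabla f_i(\bar x^k)-\nabla f_i(x^*)\|^2\le2\Delta_k$, and hence

$$\Big\|\frac1n\sum_i\nabla f_i(x_i^k)\Big\|^2\le\frac1n\sum_i\|\nabla f_i(x_i^k)-\nabla f_i(x^*)\|^2\le\frac2n\|\tilde x^k\|^2+4\Delta_k.\tag{3}$$

Insert these bounds in the expansion of $\|\bar x^k-\alpha\bar g^k-p\|^2$ and use $\alpha\le1/4$. □

The improvement over (1) comes from taking $p$ to be the average iterate at the time a table entry was written. The bound on the squared displacement then grows linearly with the age of the entry, instead of quadratically. Put

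$$\Phi=\alpha\|\tilde x\|_w^2+\frac{\alpha^2}n\|\nu\|_w^2,\qquad D=\sum_{k<K}\mathbb E\Delta_k.$$

**Lemma 4 (Staleness).** *We have $\alpha D\le R^2+2\Phi$ and, at every node,*

$$\|\nu_i\|_w^2\lesssim\|\tilde x_i\|_w^2+m(R^2+\Phi).$$

*Proof:* For the first claim, telescope Lemma 3 with $p=x^*$ and note that $\sum_{k<K}\mathbb Eb_k\le2\Phi$.

For the second, Lemma 3 with $p=\bar x^l$ and with $p=x^*$ gives, respectively,

$$\mathbb E[\|\bar x^k-\bar x^l\|^2\mid\mathcal S]\le\mathbb E\Big[2\alpha(k-l)\Delta_l+\sum_{t=l}^{k-1}b_t\,\Big|\,\mathcal S\Big],$$

$$\mathbb E[\|\bar x^k-\bar x^0\|^2\mid\mathcal S]\le4R^2+2\,\mathbb E\Big[\sum_{t<k}b_t\,\Big|\,\mathcal S\Big].$$

Fix $i,j,k$. Let $\pi$ be the last $l<k$ with $s_i^l=j$, or $-1$ if there is none, and let $\vartheta=1-1/m$. For $0\le l<k$, the events $\{\pi=l\}$ and $\{\pi\le l\}$ belong to $\mathcal S$ and are independent of $\mathcal F^l$. Their probabilities are $\vartheta^{k-1-l}/m$ and $\vartheta^{k-1-l}$.

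On $\{\pi=l\}$ we have $z_{i,j}^k=x_i^l$ and use the first bound. On $\{\pi=-1\}$ we use the second. This gives

$$\mathbb E\|x_i^k-z_{i,j}^k\|^2\lesssim\mathbb E\|\tilde x_i^k\|^2+\vartheta^kR^2+\sum_{l<k}\vartheta^{k-1-l}\,\mathbb E\Big[\frac{\|\tilde x_i^l\|^2+\alpha(k-l)\Delta_l}m+b_l\Big].$$

By smoothness of the components, $\mathbb E\|\nu_i^k\|^2\le\frac1m\sum_j\mathbb E\|x_i^k-z_{i,j}^k\|^2$. Sum over $k<K$, using $\sum_t\vartheta^t=m$, $\sum_t(t+1)\vartheta^t=m^2$, and the first claim. □

### C. Proof of Theorem 1

Split $g_i^k$ into $\nabla f_i(x^*)$, the difference $\nabla f_i(x_i^k)-\nabla f_i(x^*)$, and the noise $\nu_i^k$. For the constant part, (2) gives $\sum_{t<k}G_t=kV^{k+1}$, and $\sum_kk^2\lambda^{2k+2}\lesssim\delta^{-3}$. For the other two parts, use Lemma 2 with (3) and Lemma 4. We obtain

$$\|\tilde x\|_w^2\lesssim\alpha^2\Big[\frac{\zeta^2}{\delta^3}+\rho^2(\|\tilde x\|_w^2+D)+m\kappa(R^2+\Phi)\Big].$$

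Together with Lemma 4, this gives

$$\Phi\lesssim\frac{\alpha^3\zeta^2}{\delta^3}+\Big(\alpha+\alpha^2\rho^2+\frac{\alpha^2m}n+\alpha^3m\kappa\Big)(R^2+\Phi).$$

If $\alpha\Gamma\le c\le1/4$, the large parenthesis is at most $4c$. For small $c$ it follows that $\Phi\lesssim R^2+\alpha^3\zeta^2/\delta^3$. The bound on $D$ now comes from Lemma 4, and $K\,\mathrm{Err}_K\le D$ by convexity. The last statement of the theorem uses $\Gamma\ge1/\delta$. □

## V. Lower Bound Analysis

### A. Quadratic Examples

For even $n$, let $P$ be the permutation matrix of a perfect matching of the nodes, and set $W_\lambda=\lambda P+\delta J$. The case $n=2$ appears in [10]. This matrix is transitive, satisfies $\|W_\lambda-J\|=\lambda$, and has the eigenvalue $-\lambda$ with multiplicity $n/2$. By Lemma 1, it has $\kappa\asymp\delta^{-3}$ when $\lambda\ge1/2$.

**Lemma 5.**

*(a) For all $\alpha$ and $K$, $\mathcal E_K^{\rm cvx}(\alpha)\ge\frac18\min\{K,1/(2\alpha L)\}$.*

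*(b) If $\alpha L\ge3$ and $K\ge2$, then $\mathcal E_K^{\rm cvx}(\alpha)\ge4^{K-2}/(2K)$.*

*(c) If $W=W_\lambda$, $\lambda\ge1/2$, and $\alpha L\ge4\delta^2$, then $\sup_K\mathcal E_K^{\rm cvx}(\alpha)=\infty$.*

*Proof:* If every component is $ax^2/2$ and $\bar x^0=R$, then $\mathbb E\bar x^k=(1-\alpha a)^kR$. For (a), take $a=\min\{L,1/(2\alpha K)\}$, so that $\mathbb E\bar x^k\ge R/2$ for $k<K$. For (b), take $a=L$, so that

$$\Big|\sum_{k<K}\mathbb E\bar x^k\Big|\ge\frac{(\alpha L-1)^K-1}{\alpha L}R\ge2^{K-2}R.$$

Jensen's inequality finishes both parts.

For (c), choose $\chi\in\{\pm1\}^n$ with $P\chi=-\chi$. Put $\eta=2\delta^2$ and $f_{i,j}(x)=\eta(1+\chi_i)x^2/(2\alpha)$, and start at $R$. Then $\mathbb Ex^k=R(a_k\mathbf 1+c_k\chi)$ and $\alpha\,\mathbb Eg^k=\eta R(a_k+c_k)(\mathbf 1+\chi)$ for scalars $a_k,c_k$. By Lemma 1, their generating functions satisfy

$$(1-q)\,a(q)=1-\eta q\,(a(q)+c(q)),\qquad c(q)=-\frac{\eta\lambda^2q(1-q)}{(1+\lambda q)^2}(a(q)+c(q)).$$

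Thus $a(q)+c(q)=1/Q(q)$, where

$$Q(q)=1-q+\eta q+\frac{\eta\lambda^2q(1-q)^2}{(1+\lambda q)^2}.$$

Since $Q(0)=1$ and $Q(-1)=2-\eta-8\lambda^2<0$, the function $a(q)/(1-q)$ has a pole in $(-1,0)$. The partial sums of $(a_k)$ therefore grow exponentially in absolute value along a subsequence. By Jensen's inequality, so does $\mathrm{Err}_K$. □

### B. A Family of Planar Problems

Running GT-SAGA with step $\alpha$ on $f_{i,j}(x)=(R^2/\alpha)\varphi_{i,j}(x/R)$ produces $R$ times the iterates obtained with step $1$ on $\varphi_{i,j}$. It therefore suffices to construct $\alpha L$-smooth functions $\varphi_{i,j}$, use step $1$, and multiply the error by $R^2/\alpha$.

Let $\gamma>0$ be a sufficiently small absolute constant. Hidden constants do not depend on $\gamma$ unless we say so. For $0<h\le\gamma^4/\rho$, define

$$H_t=(1-h)^tJ+G_t,\qquad T=2\lceil1/h\rceil,\qquad \sigma_i^2=h^2\sum_{t<T}\|H_t^\top e_i\|^2,\qquad \sigma^2=\frac1n\sum_i\sigma_i^2.$$

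The number $\sigma_i$ measures the fluctuation at node $i$ caused by gradient noise of size $h$.

**Lemma 6.** *We have $h\sum_t\|H_t\|\le2$ and $\sigma_i^2\le h^2\sum_t\|H_t\|^2\le2\gamma^4$. Moreover,*

$$\sigma^2\asymp\frac{h^2}n\sum_{t\ge0}\|H_t\|_F^2\asymp\frac hn+h^2\kappa.$$

*If $h\Gamma_0\ge1$, then $mh\sigma^2\gtrsim h\Gamma_0$.*

*Proof:* By (2), $J$ and $G_t$ act on orthogonal subspaces. This gives the first two bounds and the second equivalence.

For the first equivalence, we bound the tail $t\ge T$. The tail of the $J$ part is a fraction $(1-h)^{2T}\le e^{-4}$ of its total. For the other part, (2) implies

$$G_{t+T}=2V^{T/2}G_{t+T/2}-V^TG_t,$$

where $V^T$ denotes the $T$-th power. Since $T/2\ge2/\delta$, we have $\|V^{T/2}\|\le e^{-2}$. Hence $\sum_{t\ge T}\|G_t\|_F^2\le(2e^{-2}+e^{-4})^2n\kappa\le n\kappa/4$.

Finally, one of the two terms of $\Gamma_0$ is at least $\Gamma_0/2$. Thus $mh^2/n+mh^3\kappa\ge h\Gamma_0/8$ when $h\Gamma_0\ge1$. □

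Fix $B=B(\gamma)\ge1$ so that $h\Gamma_0\ge B$ implies $mh\sigma^2\ge\gamma^{-4}$. We work under the conditions

$$B/\Gamma_0\le h\le\gamma^4/\rho,\qquad 4h\le\alpha L,\tag{4}$$

which force $m\ge2$. Choose $\xi_1,\dots,\xi_m\in\{0,\pm1\}$ with sum zero and at most one zero entry. Write $x=(u,v)$, start at the origin, and set

$$\varphi_{i,j}(u,v)=\frac\mu2(u-1)^2+\frac h2v^2+h\xi_juv+\gamma h\,\psi_i(u,v).$$

We use two choices of $\mu$ and $\psi_i$.

- The *cone problem* has $\mu=\gamma^2h\sigma^2$ and $\psi_i=\frac12(v-\varepsilon_iu)_+^2+\frac12(-v-\varepsilon_iu)_+^2$, where $\varepsilon_i=\sigma_i/20$.
- The *kink problem* has $\mu=h$ and $\psi_i=\frac12v_+^2$. Its components are convex.

In both problems, the components are $4h$-smooth. The local averages are strongly convex, vanish at $(1,0)$, and are at least $\frac\mu2(u-1)^2+\frac h2v^2$.

In the cone problem, sampling shakes $v_i$ with amplitude about $\sigma_iu$. Each excursion outside the cone $|v|\le\varepsilon_iu$ pushes $u$ upward, which strengthens the shaking. The table could cancel this noise, but $u$ grows faster than the table is refreshed. The next two lemmas provide the estimates that make this precise.

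For a scalar process $A$ such that $A^k$ is $\mathcal F^k$-measurable, define

$$M=-h\,H*(\xi A),\qquad (\xi A)_i^k=\xi_{\tau_i^k}A^k.$$

For a weight $w$, put

$$U=\|\bar u\|_w,\qquad Y=(\tilde u,v),\qquad \beta^2=\min\Big\{1,\ \max_{l:\,w_l>0}\frac{\sum_{k>l}w_k}{m\,w_l}\Big\}.$$

Subscripts $u$ and $v$ denote the two coordinates of $\nu$.

**Lemma 7 (Linear response).** *In both problems and for every weight,*

$$\|Y\|_w\lesssim\sigma U,\qquad \|\nu_u\|_w\lesssim(\mu+h\sigma)U,\qquad \|v-M\|_w\lesssim\sigma\big(\|\bar u-A\|_w+(\gamma+\beta)U\big).$$

*Proof:* Directly from the definitions,

$$|\partial_v\psi_i|\lesssim|v|+\sigma_i|u|,\qquad |\partial_u\psi_i|\lesssim\sigma_i(|v|+\sigma_i|u|).\tag{5}$$

With $\tau=\tau_i^k$, the noise is

$$\nu_i^k=h\xi_\tau\,(v_i^k,u_i^k)-\Big[\nabla\varphi_{i,\tau}(z_{i,\tau}^k)-\frac1m\sum_j\nabla\varphi_{i,j}(z_{i,j}^k)\Big].$$

The vector $\nabla\varphi_{i,j}(0)$ does not depend on $j$. So in each coordinate, the conditional variance of the bracket is at most the mean square, over $j$, of that coordinate of $\nabla\varphi_{i,j}(z_{i,j}^k)-\nabla\varphi_{i,j}(0)$.

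As in Lemma 4, entry $j$ was last written at time $l$ on an event of probability $\vartheta^{k-1-l}/m$ that is independent of $\mathcal F^l$. An entry that was never written is zero. Since $\sum_{k>l}w_k\vartheta^{k-1-l}/m\le\beta^2w_l$, we obtain from (5)

$$\begin{aligned}
\|\nu_{i,u}\|_w&\lesssim(\mu+h\sigma_i^2)\|u_i\|_w+h\|v_i\|_w,\\
\|\nu_{i,v}-h\xi_\tau u_i\|_w&\lesssim\beta h(\|u_i\|_w+\|v_i\|_w).
\end{aligned}\tag{6}$$

In particular, $\|\nu_i\|_w\lesssim h(U+\|Y_i\|_w)$.

Next, use Lemma 1 and solve the recursion for $\bar v$. With $\nabla\psi$ evaluated along the local iterates, this gives

$$\tilde u=-G*(\mu\tilde u+\gamma h\,\partial_u\psi+\nu_u),\qquad v=-H*(\gamma h\,\partial_v\psi+\nu_v)-h\,G*v.\tag{7}$$

By (5), $\|\nabla\psi\|_w\lesssim\|Y\|_w+\sigma U$. Apply Lemmas 2 and 6 to (7). The noise terms contribute $O(\sigma U+\gamma^2\|Y\|_w)$. The other terms contribute $O(\gamma)(\|Y\|_w+\sigma U)$, since $\mu\rho\le h\rho\le\gamma^4$. For small $\gamma$, this proves the first claim. The second then follows from (6).

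For the third claim, subtract $M$ in (7). The terms $H*(\gamma h\,\partial_v\psi)$ and $h\,G*v$ have norm $O(\gamma\sigma U)$. By (6), block $i$ of the remaining noise $\nu_v-h\xi A$ has norm $O(h)(\|\bar u-A\|_w+\beta U+\|Y_i\|_w)$. Another application of Lemma 2 completes the proof. □

**Lemma 8 (Fluctuation).** *Let $k\ge T$. Suppose $A^t\ge a\ge0$ for $k-T\le t<k$, where $a$ is $\mathcal F^{k-T}$-measurable. Then*

$$\mathbb E\big[|M_i^k|\ \big|\ \mathcal F^{k-T}\big]\ge\tfrac25\,\sigma_ia.$$

*Proof:* We use a standard convex-order comparison. Given $\mathcal F^{k-T}$, the variable $M_i^k$ is a constant plus $\sum_{t=k-T}^{k-1}A^tX_t$, where

$$X_t=-h\sum_r(H_{k-1-t})_{ir}\,\xi_{\tau_r^t}$$

is symmetric and independent of $\mathcal F^t$. For convex $\Psi$ and fixed $y$, the function $b\mapsto\mathbb E\Psi(y+bX_t)$ is even and convex, hence nondecreasing for $b\ge0$. We may therefore replace $A^{k-1},A^{k-2},\dots,A^{k-T}$ by $a$, in that order, without increasing the expected absolute value. At time $t$, this uses $\Psi(y)=\mathbb E|y+a\sum_{t<l<k}X_l|$. By symmetry, we may then drop the constant.

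The sum $X=\sum_tX_t$ is a linear combination of independent copies of $\xi_\tau$, and $\mathbb E\xi_\tau^4=\mathbb E\xi_\tau^2\ge2/3$. Thus $\mathbb EX^2\ge\frac23\sigma_i^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}\ge\frac25\sigma_i$. □

### C. Proof of Theorem 2

Take $C=B/\gamma^4$ and $h=B/\Gamma_0$, so that (4) holds. Use the cone problem and put $\theta=1-\mu$. Then $m\mu\ge\gamma^{-2}$ and $\mu T\lesssim\gamma^2$. In particular, $\theta^T\ge3/4$ and $e^{\mu(T+1)}\le3/2$.

*Step 1: separating the drift.* Let

$$p_i^k=-\partial_u\psi_i(x_i^k)\ge\max\{0,\ \varepsilon_i(|v_i^k|-\varepsilon_iu_i^k)\}.\tag{8}$$

We have $\bar u=A+N$, where $A^0=N^0=0$ and

$$A^{k+1}=\theta A^k+\mu+\gamma h\,\bar p^k,\qquad N^{k+1}=\theta N^k-\bar\nu_u^k.$$

Since $\bar p^k\ge0$, we have $A^k\ge1-\theta^k$ and $A^k\ge\theta^{k-l}A^l$ for $l\le k$. By orthogonality and Lemma 7, every weight satisfies

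$$\|N\|_w^2\le\frac{\|\nu_u\|_w^2}{\mu n}\lesssim\frac{h^2\sigma^2}{\mu n}U^2\le\gamma^2U^2,\qquad\text{and hence}\qquad U\le2\|A\|_w.\tag{9}$$

*Step 2: growth of the drift.* Let $a_k=\mathbb E(A^k)^2$ and $S_K=\sum_{k<K}\theta^ka_k$. Fix $K\ge T$ and take $w_k=\theta^k\mathbb 1\{k<K\}$. Then $\|A\|_w^2=S_K$ and $\beta^2\le1/(m\mu)\le\gamma^2$. Lemma 7, (9), and $\varepsilon_i\le\gamma^2$ give

$$\|v-M\|_w+\big\|(\varepsilon_i(u_i-A))_i\big\|_w\lesssim\gamma\sigma\sqrt{S_K}.\tag{10}$$

For $k\ge T$, apply Lemma 8 with $a=\frac34A^{k-T}$. Since also $A^k\ge a$, we get $\mathbb E[A^k|M_i^k|]\ge\sigma_ia_{k-T}/5$. In (8), replace $v_i$ by $M_i$ and $u_i$ by $A$, and bound the error by Cauchy–Schwarz and (10). The result is

$$\sum_{k<K}\theta^k\,\mathbb E[A^k\bar p^k]\ge\sigma^2\Big(\frac{\theta^TS_{K-T}}{100}-\frac{S_K}{400}-O(\gamma)S_K\Big).\tag{11}$$

Suppose first that $S_{K-T}\ge\frac23S_K$. For small $\gamma$, the right side of (11) is at least $\sigma^2S_K/800$. Multiply the inequality $a_{k+1}\ge\theta^2a_k+2\theta\gamma h\,\mathbb E[A^k\bar p^k]$ by $\theta^{k+1}$ and sum over $k<K$. Since $\gamma h\sigma^2=\mu/\gamma$,

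$$S_{K+1}\ge\Big(1-3\mu+\frac\mu{800\gamma}\Big)S_K\ge e^\mu S_K.$$

If instead $S_{K-T}<\frac23S_K$, then $S_{K+1}\ge S_K\ge e^{\mu(T+1)}S_{K-T}$. In both cases,

$$e^{-\mu(K+1)}S_{K+1}\ge\min\{e^{-\mu K}S_K,\ e^{-\mu(K-T)}S_{K-T}\}.$$

Let $K_0=\lceil1/\mu\rceil$. For $K_0\le K\le K_0+T$, the bound $A^k\ge1-\theta^k$ gives $e^{-\mu K}S_K\gtrsim1/\mu$. By induction,

$$S_K\gtrsim e^{\mu K}/\mu\qquad\text{for all }K\ge K_0.\tag{12}$$

*Step 3: the averaged iterate.* Let $K\ge m$, so that $\mu K\ge\gamma^{-2}$. Now use the weight $w_t=\sum_{k=t}^{K-1}\theta^{k-t}$, which vanishes for $t\ge K$. We have

$$\mathbb E\Big(\sum_{k<K}A^k\Big)^2\ge\sum_{t<K}\mathbb E\Big[A^t\sum_{k=t}^{K-1}A^k\Big]\ge\|A\|_w^2.$$

On the other hand, $\sum_{k<K}N^k=-\sum_tw_{t+1}\bar\nu_u^t$ and $w_{t+1}^2\le w_t/\mu$. By (9), the second moment of this sum is at most $\|\nu_u\|_w^2/(\mu n)\lesssim\gamma^2\|A\|_w^2$.

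Put $\hat u=\frac1K\sum_{k<K}\bar u^k$. Since $w_t\ge1/(2\mu)$ for $t<K/2$, (12) yields

$$\mathbb E\hat u^2\gtrsim\frac{\|A\|_w^2}{K^2}\gtrsim\frac{S_{\lceil K/2\rceil}}{\mu K^2}\gtrsim\frac{e^{\mu K/2}}{(\mu K)^2}.$$

For small $\gamma$, this implies $\mathbb E(\hat u-1)^2\ge e^{\mu K/4}$. The expected optimality gap is therefore at least $\frac\mu2e^{\mu K/4}\ge e^{K/m}/m$. Rescaling by $R^2/\alpha$ proves the theorem. □

### D. Proof of Theorem 3

Set $h=\gamma^4\alpha L/12\le\gamma^4/\rho$. If $h\Gamma_0<B$, then $1/(\alpha L)$ is at least a constant, depending only on $\gamma$, times $\Gamma$. Lemma 5(a) with large $K$ then proves the claim.

Otherwise (4) holds, and we use the kink problem. Transitivity gives $\sigma_i=\sigma$ for all $i$. Take

$$K=\lfloor\gamma^2m\rfloor,\qquad w_k=\mathbb 1\{k<K\},\qquad A^k=1-(1-h)^k.$$

Then $\beta\le\gamma$. Also $T\lesssim\gamma^2K$, because $mh\ge\gamma^{-4}$.

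The process $N=\bar u-A$ satisfies $N^{k+1}=(1-h)N^k-\bar\nu_u^k$. By Lemma 7,

$$\|N\|_w^2\le\frac{\|\nu_u\|_w^2}{hn}\lesssim hU^2\le\gamma^4U^2.$$

It follows that $U\le2\sqrt K$ and $\|v-M\|_w\lesssim\gamma\sigma\sqrt K$.

For $k\ge2T$, Lemma 8 applies with $a=1/2$. Since $\mathbb EM_i^k=0$, it gives $\mathbb E(M_i^k)_+\ge\sigma/10$. The nonnegative numbers $r_k=\frac1n\sum_i\mathbb E(v_i^k)_+$ thus satisfy

$$\sum_{k<K-T}r_k\ge\frac{(K-3T)\sigma}{10}-\sqrt K\,\|v-M\|_w\ge\frac{\sigma K}{20}.$$

The mean obeys $\mathbb E\bar v^{k+1}=(1-h)\mathbb E\bar v^k-\gamma hr_k$. Therefore

$$-\sum_{k<K}\mathbb E\bar v^k=\gamma\sum_{t<K}\big(1-(1-h)^{K-1-t}\big)r_t\ge\frac{\gamma\sigma K}{40}.$$

By Jensen's inequality, the expected gap is at least $\frac h2(\gamma\sigma/40)^2$.

Now rescale and absorb the fixed constant $\gamma$ into the notation. By Lemma 6, $\mathcal E_K^{\rm cvx}(\alpha)\gtrsim m\sigma^2\gtrsim\Gamma_0$. Finally, (4) implies $\Gamma_0\ge\rho$, so $\Gamma_0\ge\Gamma/2$. □

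### E. Proof of Corollary 1

Both upper bounds follow from Theorem 1 and Lemma 1.

For the lower bound in (a), the inequalities $\kappa\le\rho^2\le\Gamma_0^2$ imply $\Gamma_0\le8m\lesssim K$. There are three ranges of step-sizes.

- If $\alpha L\le C/\Gamma_0$, Lemma 5(a) gives $\mathcal E_K(\alpha)\gtrsim\Gamma_0$.
- If $C/\Gamma_0\le\alpha L\le3$, Theorem 2 gives $\mathcal E_K(\alpha)\ge Ke^{K/m}/(3m)\ge K/3$.
- If $\alpha L\ge3$, Lemma 5(b) gives $\mathcal E_K(\alpha)\gtrsim K$.

For (b), take $W=W_\lambda$. Lemma 5(c) rules out $\alpha L\ge4\delta^2$. If $\alpha L<4\delta^2$, Lemma 5(a) gives the term $\delta^{-2}$. Since $4\delta^2\le12/\rho$ and $\kappa\asymp\delta^{-3}$, Theorem 3 gives the other two terms. □

## VI. Conclusions

For even $n$, $\delta\le1/2$, and $\zeta\le LR$, the worst-case constant in the $O(1/K)$ guarantee of constant-step GT-SAGA is $\sqrt{m/n}+m^{1/3}/\delta+1/\delta^2$, up to absolute factors. The middle term reflects a real interaction between stale tables and disagreement. With nonconvex components, this interaction and the averaged sampling noise together set the stability limit of every network with $\Gamma_0\ge C\rho$.

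Two questions remain. We have not determined the exact rate of an individual network when $\Gamma_0<C\rho$. For convex components, the lower bound on the $m$-dependent terms may be attained at a horizon of order $m$, so a step-size tuned to a much longer horizon could do better.

## References

[1] R. Xin, S. Das, S. Kar, and U. A. Khan, "Variance reduction for faster decentralized general convex optimization," in *Proc. IEEE Conf. Decis. Control*, 2023.

[2] R. Xin, U. A. Khan, and S. Kar, "Variance-reduced decentralized stochastic optimization with accelerated convergence," *IEEE Trans. Signal Process.*, vol. 68, pp. 6255–6271, 2020.

[3] R. Xin, U. A. Khan, and S. Kar, "A fast randomized incremental gradient method for decentralized non-convex optimization," *IEEE Trans. Autom. Control*, vol. 67, pp. 5150–5165, 2022.

[4] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *Adv. Neural Inf. Process. Syst.*, 2014.

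[5] S. J. Reddi, S. Sra, B. Póczos, and A. Smola, "Fast incremental method for nonconvex optimization," arXiv:1603.06159, 2016.

[6] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," arXiv:1802.03866, 2018.

[7] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," in *Adv. Neural Inf. Process. Syst.*, 2021.

[8] S. A. Alghunaim and K. Yuan, "An enhanced gradient-tracking bound for distributed online stochastic convex optimization," arXiv:2301.02855, 2023.

[9] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[10] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[11] B. Woodworth et al., "Is local SGD better than minibatch SGD?" in *Proc. Int. Conf. Mach. Learn.*, 2020.

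[12] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. Int. Conf. Artif. Intell. Stat.*, 2022.

[13] H. Li, Z. Lin, and Y. Fang, "Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization," arXiv:2009.04373, 2020.
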